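# Stochastic Runtime of the Cross-Entropy Algorithm with Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**—In rare event simulation, the cross-entropy (CE) algorithm weights its elite solutions by likelihood ratios. In optimization, these weights are omitted. This article determines, up to logarithmic factors, what the omission costs on LeadingOnes. We consider product models with a uniform start, a fixed sample size and a fixed smoothing parameter.

With the likelihood ratios and suitable parameters, CE solves LeadingOnes in $O(n^{3/2}\ln n)$ evaluations and OneMax in $O(n\ln n)$ evaluations with high probability. It needs no margins on the sampling probabilities, because the weights counteract genetic drift.

Without the likelihood ratios, every choice of the parameters needs $\Omega(n^2/\ln^2 n)$ evaluations on LeadingOnes, even with margins up to $1/n$. The same holds for all weights computed from fitness values alone. In the absence of margins, every rule for averaging the samples with nonnegative weights needs $\Omega(n^{3/2}/\ln^{3/2}n)$ evaluations on LeadingOnes with a random optimum. The likelihood ratios therefore attain the best exponent among these rules.

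**Index Terms**—Cross-entropy algorithm, likelihood ratio, genetic drift, estimation of distribution algorithms, stochastic runtime analysis.

## I. Introduction

The cross-entropy (CE) algorithm began as a method for rare event simulation [2] and was later adapted to optimization [3], [4]. To maximize a fitness function $f$ on $S=\{0,1\}^n$, it maintains a product distribution $\mathbf\Pi_t$, called the *model*. In each iteration it draws $N$ solutions from the model, selects the $M$ best, computes their average $\mathbf W_t$, and sets

$$\mathbf\Pi_{t+1}=(1-\rho)\mathbf\Pi_t+\rho\mathbf W_t \tag{1}$$

with a smoothing parameter $\rho\in(0,1]$. We call this algorithm *plain CE*. It is also known as population-based incremental learning and, for $\rho=1$, as the univariate marginal distribution algorithm (UMDA).

In their runtime analysis of plain CE, Wu, Kolonko and Möhring [1] interpret $\mathbf W_t$ as approximating the *uniform* distribution on the solutions that reach the elite threshold. However, the elite solutions are drawn from $\mathbf\Pi_t$, and their average inherits the bias of $\mathbf\Pi_t$. To estimate the marginals of the uniform distribution, one has to weight each elite solution by the reciprocal of its sampling probability. These weights are the *likelihood ratios* of the simulation version of CE. They are usually omitted in optimization, where they are regarded as a source of noise [4].

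The present article asks what happens to the runtime if they are kept, and whether other weights could do better. As in [1], the *runtime* is the number of solutions evaluated until an optimal one appears, and we look for bounds that hold with high probability.

For plain CE on OneMax, Wu et al. [1] proved the bound $O(n^{1.5+4\epsilon/3}\ln n)$. Witt [5] and Sudholt and Witt [6] obtained $O(n\ln n)$ for UMDA and for algorithms with two samples per iteration, respectively.

For LeadingOnes, Wu et al. [1] proved a roughly cubic bound, and reduced it to $O(n^{2+\epsilon})$ by confining the sampling probabilities to $[1/n,1-1/n]$. Lehre and Nguyen [8], extending work of Dang and Lehre [7], showed that with these *margins* and suitable parameters the expected runtime is $O(n^2)$. Lower bounds for UMDA in particular parameter ranges appear in [9] and [10].

The obstacle on LeadingOnes is *genetic drift*. Doerr and Zheng [11] proved that plain CE without margins fixes a position that has no influence on the fitness after an expected number of $\Theta(M/\rho^2)$ iterations. The last positions of LeadingOnes have no influence during most of the run.

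Several remedies are known. Shapiro [12] proposed an update that satisfies detailed balance. Friedrich et al. [13] added an artificial bias towards $1/2$ and obtained the runtime $O(n\ln n)$ on LeadingOnes. Doerr and Krejca [14] obtained $O(n\ln n)$ on both test problems by applying significance tests to the history of each position. These last two algorithms are faster on LeadingOnes than the one studied here, but they replace (1) by separate decisions for the individual positions.

The earlier work closest to our question is by Teytaud and Teytaud [15], who advocated reweighting by the inverse sampling density against premature convergence in continuous optimization. The idea of reweighting is thus not new, but we know of no runtime analysis of it on bit strings.

Our results are given in Section III. Theorem 1 shows that for $2\le M<N$ the likelihood ratios delay genetic drift for a number of iterations that is exponential in $1/(\rho\sqrt{nN})$. Theorem 2 derives the runtime $O(n^{3/2}\ln n)$ on LeadingOnes for $M=2$, a large constant $N$ and a suitable $\rho$ of order $1/(\sqrt n\ln n)$. Theorem 3 gives the lower bound $\Omega(n^2/\ln^2n)$ for all parameters of plain CE with margins up to $1/n$. Theorem 4 shows that, without margins, no weighting rule improves the exponent $3/2$ when the optimum is random.

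Section II defines the algorithms and Section IV concludes. All proofs are in the Appendix.

## II. The Algorithm

A model is a vector $\mathbf\Pi=(p_1,\dots,p_n)\in[0,1]^n$. It produces $x\in S$ with probability

$$\mathbf p(x\mid\mathbf\Pi)=\prod_{i=1}^np_i^{x_i}(1-p_i)^{1-x_i}.$$

Algorithm 1 is the algorithm of [1] with the weights of the samples left open.

> **Algorithm 1** CE with a weighting rule
>
> **Require:** a sample size $N$, a smoothing parameter $\rho\in(0,1]$ and a margin $\delta\in[0,1/n]$.
>
> Set $\mathbf\Pi_0=(1/2,\dots,1/2)$. For $t=0,1,2,\dots$:
>
> 1. Draw $X_t^{(1)},\dots,X_t^{(N)}$ independently from $\mathbf\Pi_t$ and evaluate them.
> 2. Choose weights $v_{t,1},\dots,v_{t,N}\ge0$ with sum 1.
> 3. For each $i$, put $w_{t,i}=\sum_jv_{t,j}X_t^{(j)}(i)$.
> 4. Let $p_{t+1,i}$ be the point of $[\delta,1-\delta]$ nearest to $(1-\rho)p_{t,i}+\rho w_{t,i}$.

We assume $n\ge2$. The parameters may depend on $n$, and $\delta=0$ means that there are no margins.

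A *weighting rule* computes the weights from the solutions sampled so far, their fitness values, and an independent random seed. These data also determine the current model. A rule is *fitness-based* if it uses only the seed and the list of fitness values seen so far.

Plain CE gives weight $1/M$ to each of the $M$ best solutions $X_t^{[1]},\dots,X_t^{[M]}$, with ties broken by the sample index. This rule is fitness-based, as are rank-based and fitness-proportional weights.

*CE with likelihood ratios*, abbreviated CE-LR, selects the same solutions, uses $\delta=0$, and puts

$$w_{t,i}=\frac{\sum_{m=1}^MX_t^{[m]}(i)\big/\mathbf p(X_t^{[m]}\mid\mathbf\Pi_t)}{\sum_{m=1}^M1\big/\mathbf p(X_t^{[m]}\mid\mathbf\Pi_t)}. \tag{2}$$

The weights in (2) are the normalized likelihood ratios of $\mathbf\Pi_0$ with respect to $\mathbf\Pi_t$. They require no new parameter and no additional fitness evaluation.

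Let $\tau$ be the first iteration that samples an optimal solution, and let $R$ be the runtime. Both may be infinite, and $N\tau\le R\le N(\tau+1)$. Our test functions are

$$\text{OneMax}(x)=\sum_{i=1}^nx_i,\qquad \text{LeadingOnes}(x)=\sum_{i=1}^n\prod_{k=1}^ix_k.$$

For $z\in S$, let $\text{LeadingOnes}_z(x)$ be the length of the longest common prefix of $x$ and $z$. CE-LR and all fitness-based rules treat the two bit values symmetrically. For them, the distribution of the observed fitness values does not depend on $z$.

## III. Main Results

### A. A general result on genetic drift

We call $f$ *monotone in position* $i$ if changing $x_i$ from 0 to 1 never decreases $f(x)$.

**Theorem 1** (Protection against genetic drift). *Consider CE-LR with $2\le M<N$ and $\rho\in(0,1)$, and put*

$$\psi:=\exp\Big(-\frac1{6000\,\rho\sqrt{nN}}\Big).$$

*If $f$ is monotone in position $i$, then for every $T\in\mathbb N$,*

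$$\mathbf P\big[p_{t,i}<1/4\text{ for some }t\le T\big]\le(T+1)\psi.$$

*If $f$ does not depend on position $i$, the same bound also holds for $p_{t,i}>3/4$.*

Theorem 1 assumes nothing about the other positions. For constant $M$ and $N$, plain CE needs $\rho=O(1/\sqrt T)$ to protect an irrelevant position for $T$ iterations [11]. For CE-LR, a smoothing parameter of order $1/(\sqrt n\ln T)$ is enough.

The proof does not require (2) to be an accurate estimate. It shows that the two largest weights are comparable with probability $\Omega(1/\sqrt{nN})$, and that these iterations alone pull the sampling probability back towards $1/2$.

### B. Runtime results for OneMax and LeadingOnes

**Theorem 2** (Runtime of CE-LR). *There is an absolute constant $C_0\in\mathbb N$ such that the following holds for CE-LR with $M\ge2$, $N\ge C_0M$ and $\rho\in(0,1)$.*

a) *On OneMax, $\mathbf P[\tau\ge T]\le3n(T+1)\psi$ for $T=\lceil700\sqrt n/\rho\rceil$.*

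b) *On LeadingOnes, $\mathbf P[\tau\ge T]\le3n(T+1)\psi$ for $T=n\lceil6/\rho\rceil$.*

c) *Let $M=2$ and $N=2C_0$.*

  c1) *If $\rho=n^{-1/2-\epsilon}$ for a constant $\epsilon>0$, then with probability $1-e^{-\Omega(n^\epsilon)}$ the runtime is $O(n^{1+\epsilon})$ on OneMax and $O(n^{3/2+\epsilon})$ on LeadingOnes.*

  c2) *If $\rho=c/(\sqrt n\ln n)$ for a sufficiently small constant $c>0$, then with probability $1-O(1/n)$ the runtime is $O(n\ln n)$ on OneMax and $O(n^{3/2}\ln n)$ on LeadingOnes.*

Part c) follows by substituting the parameters into a) and b). On LeadingOnes, c1) saves a factor $\sqrt n$ over [1, Theorem 2 b)], with the same type of probability guarantee and without margins.

The proof of b) applies to every function that is monotone in all positions and strictly prefers solutions with more leading ones. In particular, the bounds hold for $\text{BinVal}(x)=\sum_i2^{n-i}x_i$, for which [8] gives $O(n^2)$ in the case of plain CE.

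The expected runtime of CE-LR on these functions is infinite, as it is for plain CE without margins [1]. Indeed, position 1 never produces a one with probability $\prod_{t\ge0}(1-(1-\rho)^t/2)^N>0$.

### C. A lower bound for fitness-based weights

The next result shows that tuning plain CE cannot produce the same improvement.

**Theorem 3** (Fitness-based rules). *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$. For every fitness-based rule and all $N\ge1$, $\rho\in(0,1]$ and $\delta\in[0,1/n]$, the runtime of Algorithm 1 on LeadingOnes satisfies*

$$\mathbf P\big[R\ge c\,n^2/\ln^2n\big]\ge1-e^{-cn}.$$

By [8], this bound is tight up to the factor $\ln^2n$.

### D. A lower bound for arbitrary weights

**Theorem 4** (Arbitrary rules without margins). *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$, every weighting rule, all $N\ge1$ and $\rho\in(0,1]$, and $\delta=0$.*

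a) *Assume $N/\rho\le\frac1{400}\sqrt{n/\ln n}$. For every fitness function and every fixed $x^*\in S$, the probability that $x^*$ is ever sampled is at most $e^{-n/5}$.*

b) *On $\text{LeadingOnes}_z$ with $z$ uniformly distributed on $S$,*

$$\mathbf P\big[R\ge c\,n^{3/2}/\ln^{3/2}n\big]\ge1-e^{-cn}.$$

*For CE-LR with any elite size, this also holds on LeadingOnes itself.*

With optimal parameters, the runtime on LeadingOnes is therefore $n^{2}$ for plain CE (margins allowed) and $n^{3/2}$ for CE-LR, both up to logarithmic factors.

The scale $\sqrt n$ in Theorems 1 and 4 also occurs in the online balancing of random vectors studied by Bansal and Spencer [16]. There, too, one small decision per step has to control $n$ coordinates. We do not use their results.

## IV. Conclusion

The likelihood ratios that CE loses in the passage from simulation to optimization protect it against genetic drift. Restoring them lowers the runtime exponent on LeadingOnes from $2$ to $3/2$, and the same parameters give the runtime $O(n\ln n)$ on OneMax. Without margins, no other weighting rule has a smaller exponent on LeadingOnes with a random optimum.

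Our results are asymptotic and the constants are large. We have made no experiments, so we do not know the problem size at which the advantage becomes visible. A factor $\ln^{5/2}n$ remains between the upper and lower bounds for CE-LR. We also leave open whether margins, combined with weights that are not fitness-based, allow an exponent below $3/2$.

## Appendix

We generate the samples from independent uniform variables $U_{t,j,i}$ on $[0,1]$, with $X_t^{(j)}(i)=1$ if and only if $U_{t,j,i}<p_{t,i}$. We write $\mathbf E[Z;\mathcal A]$ for $\mathbf E[Z\mathbf 1_{\mathcal A}]$, and repeatedly use

$$1-q\ge e^{-2q}\qquad(0\le q\le3/4). \tag{3}$$

The exponential potentials below follow the standard method of Hajek [17].

### The proof of Theorem 1

Lemma 1 quantifies the pull towards $1/2$ in a single iteration.

**Lemma 1.** *Let $2\le M<N$, and let $f$ be monotone in position $i$. Fix a model $\mathbf\Pi_t\in(0,1)^n$ with $p:=p_{t,i}\le1/2$. Then (2) satisfies*

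$$\mathbf E[w_{t,i}]\ge p+\frac{p(1-2p)}{256\sqrt{nN}}.$$

*Proof of Lemma 1.* Give each solution an independent uniform mark, and order the solutions lexicographically by the *key* (fitness, mark). Since the solutions are independent and identically distributed, this way of breaking ties does not change the distribution of $w_{t,i}$.

Let $\zeta$ be the $(M+1)$-th largest key. List the elite solutions as $Y_1,\dots,Y_M$ in the order of their sample indices. Given $\zeta$, these marked solutions are independent, and each is distributed as one marked solution conditioned on having a key above $\zeta$.

We separate position $i$ from the others by defining

$$\ell(x):=-\sum_{k\ne i}\ln\big(p_{t,k}^{x_k}(1-p_{t,k})^{1-x_k}\big),\qquad a_m:=\frac{e^{\ell(Y_m)}}{\sum_{r=1}^Me^{\ell(Y_r)}},\qquad A:=\sum_{m=1}^Ma_mY_m(i).$$

Then $w_{t,i}=h(A)$ for the increasing function

$$h(A)=\frac{(1-p)A}{(1-p)A+p(1-A)}\ \ge\ A+\frac{1-2p}{1-p}A(1-A). \tag{4}$$

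Condition on $\zeta$, on the marks, and on all bits of $Y_1,\dots,Y_M$ outside position $i$. This fixes the $a_m$, and the bits $Y_m(i)$ remain independent. By monotonicity, if the value 0 at position $i$ gives a key above $\zeta$, then so does the value 1. Hence each $Y_m(i)$ equals 1 with probability either $p$ or 1.

Replacing these bits by independent Bernoulli variables with parameter $p$ can therefore only decrease the expectation of $h(A)$. After this replacement, $\mathbf E[A]=p$ and $\mathbf E[A(1-A)]=p(1-p)(1-\sum_ma_m^2)$. Using (4) and removing the conditioning, we obtain

$$\mathbf E[w_{t,i}]\ge p+p(1-2p)\,\mathbf E\Big[1-\sum_ma_m^2\Big]. \tag{5}$$

Let $\mathcal E$ be the event that the maximum of $\lfloor\ell(Y_1)\rfloor,\dots,\lfloor\ell(Y_M)\rfloor$ is attained at least twice. On $\mathcal E$ we have $\sum_ma_m^2\le\max_ma_m\le e/(e+1)<3/4$. By (5), it suffices to prove

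$$\mathbf P[\mathcal E]\ge\frac1{64\sqrt{nN}}. \tag{6}$$

Let $X$ be drawn from $\mathbf\Pi_t$. The $k$-th summand of $\ell(X)$ has variance $(u/\cosh u)^2$ with $u=\frac12\ln\frac{p_{t,k}}{1-p_{t,k}}$. This is at most $1/2$, because $\cosh u\ge1+u^2/2\ge\sqrt2|u|$. Put

$$I:=\big\{\lfloor y\rfloor:\ |y-\mathbf E[\ell(X)]|\le\sqrt{2nN}\big\}.$$

As $N\ge3$, we have $|I|\le2\sqrt{2nN}+2\le4\sqrt{nN}$. By Chebyshev's inequality and a union bound, all $N$ solutions satisfy $\lfloor\ell\rfloor\in I$ with probability at least $3/4$.

Let $D:=\max_{m\le\lfloor M/2\rfloor}\lfloor\ell(Y_m)\rfloor$, and define

$$r_k:=\mathbf P[D=k\mid\zeta],\qquad F_k:=\mathbf P\big[\lfloor\ell(Y_1)\rfloor\le k\mid\zeta\big].$$

Split the elite solutions into two groups of size $\lfloor M/2\rfloor$ and at most one remaining solution. The event $\mathcal E$ occurs if both groups have the same maximum and the remaining solution does not exceed it. By the Cauchy–Schwarz inequality,

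$$\mathbf P[\mathcal E\mid\zeta]\ge\sum_{k\in I}r_k^2F_k\ge\frac1{|I|}\Big(\sum_{k\in I}r_kF_k\Big)^2.$$

The sum of $r_kF_k$ over all integers $k$ is the conditional probability that $D$ is at least an independent copy of $\lfloor\ell(Y_1)\rfloor$. It is therefore at least $1/2$. Since $\mathbf P[D\notin I]\le1/4$, the sum over $I$ has expectation at least $1/4$. Jensen's inequality now gives (6). □

*Proof of Theorem 1.* For $\rho>1/16$ there is nothing to prove, since the bound is then at least 1 for $T\ge1$. Let $\rho\le1/16$, and put

$$\gamma:=\frac1{3000\sqrt{nN}},\qquad\lambda:=\frac{8\gamma}\rho,\qquad\Phi_t:=e^{-\lambda p_{t,i}}.$$

If $p_{t,i}\in[1/4,3/8]$, then $p_{t,i}(1-2p_{t,i})\ge3/32$, and Lemma 1 gives $\mathbf E[w_{t,i}-p_{t,i}\mid\mathbf\Pi_t]\ge\gamma$. As $w_{t,i}\in[0,1]$, Hoeffding's lemma yields

$$\mathbf E[\Phi_{t+1}\mid\mathbf\Pi_t]\le\Phi_t\,e^{-\lambda\rho\gamma+\lambda^2\rho^2/8}=\Phi_t.$$

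If $p_{t,i}>3/8$, then $p_{t+1,i}\ge5/16$, so $\Phi_{t+1}\le e^{-5\lambda/16}$.

Let $\sigma$ be the first $t$ with $p_{t,i}<1/4$. The two cases give

$$e^{-\lambda/4}\,\mathbf P[\sigma\le T]\le\mathbf E[\Phi_{\min\{\sigma,T\}}]\le e^{-\lambda/2}+Te^{-5\lambda/16}.$$

Thus $\mathbf P[\sigma\le T]\le(T+1)e^{-\lambda/16}=(T+1)\psi$. The last assertion follows by exchanging 0 and 1 at position $i$. ■

### The proof of Theorem 2

Let $\sigma$ now be the first $t$ at which *some* entry of $\mathbf\Pi_t$ is below $1/4$. By Theorem 1,

$$\mathbf P[\sigma\le T]\le n(T+1)\psi. \tag{7}$$

We show that before time $\sigma$ the algorithm makes progress however the weight is distributed among the elite solutions.

Put $\alpha:=1/324$ and $\beta:=\mathbf P[\mathrm{Bin}(N-1,\alpha)<M]$. If $(N-1)\alpha\ge2M$, the Chernoff bound gives $\beta\le e^{-(N-1)\alpha/8}$. We can therefore choose $C_0$ so that $N\ge C_0M$ implies $N\beta\le10^{-3}$.

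Consider one iteration and the first $k$ positions. Let $Q=\sum_{i\le k}(1-p_{t,i})$, and let $Q'$ be the same sum after the update. Let $Z_j$ be the number of zeros of $X_t^{(j)}$ in these positions, and let $Y$ be the largest $Z_j$ of an elite solution. Then

$$Q'\le Q+\rho(Y-Q),\qquad\mathbf E[e^{uZ_1}]\le e^{(e^u-1)Q}. \tag{8}$$

In each case below, we define a set of *good* solutions that has probability at least $\alpha$. Let $\mathcal B$ be the event that fewer than $M$ sampled solutions are good. For every $j$, it implies that fewer than $M$ of the solutions other than $X_t^{(j)}$ are good, and the latter event is independent of $Z_j$. Hence every function $g\ge0$ satisfies

$$\mathbf E[g(Y);\mathcal B]\le\sum_{j=1}^N\mathbf E[g(Z_j);\mathcal B]\le10^{-3}\,\mathbf E[g(Z_1)]. \tag{9}$$

*Proof of Theorem 2 a).* Take $k=n$ and an iteration $t<\sigma$. Put $u:=1/\sqrt{Q+1}$ and $\xi:=u(Y-Q)$. Since $e^u-1-u\le u^2$, (8) gives $\mathbf E[e^{u(Z_1-Q)}]\le e$. We claim that

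$$\mathbf E\big[e^\xi;\ \text{iteration }t\text{ does not sample the optimum}\big]\le e^{-1/200}. \tag{10}$$

If $Q<1/4$, call only the optimum good. It has probability at least $3/4$, and (9) bounds the left side of (10) by $e/1000$.

If $Q\ge1/4$, call a solution good if it has at most $Q-\sqrt Q/36$ zeros. The variable $V:=Q-Z_1$ has mean zero and variance $s^2\ge Q/4\ge1/16$. Moreover, $\mathbf E[V^4]\le3s^4+s^2\le19s^4$. Hölder's inequality gives

$$\mathbf E[V^+]=\tfrac12\mathbf E|V|\ge\frac{s^3}{2\sqrt{\mathbf E[V^4]}}\ge\frac s9.$$

By the Paley–Zygmund inequality, $\mathbf P[V\ge s/18]\ge1/324$. So a solution is good with probability at least $\alpha$. Outside $\mathcal B$ all elite solutions are good, and then $\xi\le-1/(36\sqrt5)\le-1/81$. By (9),

$$\mathbf E[e^\xi]\le e^{-1/81}+e/1000\le e^{-1/200}.$$

This proves (10).

Let $G_t:=\exp(2\sqrt{Q+1}/\rho)$, with $Q$ taken at time $t$. By (8) and the concavity of the square root, $G_{t+1}\le G_te^\xi$. Iterating (10) and using $G_T\ge1$, we find

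$$\mathbf P[\tau\ge T,\ \sigma\ge T]\le G_0e^{-T/200}\le e^{(2.5-3.5)\sqrt n/\rho}\le\psi.$$

Together with (7), this proves a). ■

*Proof of Theorem 2 b).* Divide the first $T$ iterations into $n$ phases of length $L:=\lceil6/\rho\rceil$. In phase $k$ we consider the first $k$ positions, and write $Q_s$ for the value of $Q$ after $s$ iterations of the phase. The phase is *successful* if $Q_s\le2$ for all $s\le L$ and $Q_L\le1/2$.

Condition on the run up to the start of phase $k$. Suppose that all earlier phases were successful and that time $\sigma$ has not been reached. Then $Q_0\le1/2+3/4=5/4$. Let $\vartheta$ be the first $s$ at which $Q_s>2$ or time $\sigma$ is reached.

Call a solution good if it begins with $k$ ones. For $s<\vartheta$, this has probability at least $e^{-2Q_s}\ge e^{-4}>\alpha$ by (3). Outside $\mathcal B$ we have $Y=0$. Therefore (8) and (9) give

$$\mathbf E[e^Y-1]\le10^{-3}(e^{2Q_s}-1)\le Q_s/4.$$

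For $G_s:=e^{Q_s/\rho}$ and $s<\vartheta$, it follows that

$$\mathbf E[G_{s+1}\mid\text{past}]\le G_se^{-3Q_s/4}\le e^{-3/16}G_s+e^{1/(4\rho)}. \tag{11}$$

The second inequality follows by distinguishing $Q_s\ge1/4$ from $Q_s<1/4$.

By the first inequality in (11), $G_s$ stopped at $\vartheta$ is a supermartingale. Thus

$$\mathbf P[\vartheta\le L,\ Q_\vartheta>2]\le e^{-3/(4\rho)}.$$

Iterating the second inequality gives

$$\mathbf E[G_L;\vartheta>L]\le e^{-3L/16+5/(4\rho)}+\frac{e^{1/(4\rho)}}{1-e^{-3/16}}\le7e^{1/(4\rho)}.$$

By Markov's inequality, $\mathbf P[\vartheta>L,\ Q_L>1/2]\le7e^{-1/(4\rho)}$. Summing over $k$, the probability that $\sigma>T$ and some phase is unsuccessful is at most $8ne^{-1/(4\rho)}$.

In phase $n$, the only good solution is the optimum. Each iteration before $\vartheta$ samples it with conditional probability at least $1-\beta\ge1/2$. The probability that $\vartheta>L$ and this phase misses the optimum is thus at most $2^{-L}$.

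Altogether, $\mathbf P[\tau\ge T,\ \sigma>T]\le9ne^{-1/(4\rho)}\le9n\psi$. Since $T\ge6$, adding (7) proves b). ■

### The proof of Theorem 3

Both lower bounds depend on the quantity

$$K:=N/\rho\ge1.$$

Lemma 2 shows that a large $K$ makes the algorithm slow. Lemma 3 will show that a small $K$ makes it lose bit values. All constants hidden in $\Omega(\cdot)$ below are absolute.

Lemma 2 uses the usual deferred-decision argument for LeadingOnes, see e.g. [18] and [10].

**Lemma 2.** *Run Algorithm 1 with any weighting rule on $\text{LeadingOnes}_z$ with uniformly random $z$. With probability $1-e^{-\Omega(n)}$, the first*

$$\min\Big\{\frac{Kn}{500\ln n},\ \frac{n^2}2\Big\}$$

*solutions all have fitness below $n/2$.*

*Proof of Lemma 2.* Divide the run into blocks of $L:=\lceil1/(2\rho)\rceil$ iterations. Each block contains between $K/2$ and $2K$ solutions. Let $J_0:=0$, and let $J_b$ be one plus the best fitness in the first $b$ blocks.

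Condition on the seed and on the solutions and fitness values of the first $b$ blocks. These data determine the models, and they constrain $z$ only in positions up to $J_b$. The later bits of $z$ are therefore still independent and uniform.

At each position, choose a value that has probability at least $1/2$ at the start of the next block. Throughout that block, its probability is at least $(1-\rho)^{L-1}/2\ge1/4$, whatever the weights and the margin are.

Consider $r$ positions beyond $J_b$, and suppose that $z$ differs from the chosen value in $d$ of them. A given solution of the block then agrees with $z$ in all $r$ positions with probability at most $(3/4)^d$. Averaging over $d\sim\mathrm{Bin}(r,1/2)$ gives $(7/8)^r$.

Consequently, $\Delta:=J_{b+1}-J_b$ satisfies, under our conditioning, $\mathbf P[\Delta\ge r+1]\le2K(7/8)^r$ for all $r\ge0$. Hence

$$\mathbf E\big[(16/15)^\Delta\big]\le1+2K\sum_{r\ge0}(16/15)^{r+1}(7/8)^r\le33K.$$

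By Markov's inequality,

$$\mathbf P[J_b\ge n/2]\le(33K)^b(15/16)^{n/2}\le(33K)^be^{-n/32}.$$

If $K\le n^2$, take $b=\lfloor n/(200\ln n)\rfloor$. For large $n$, the last bound is at most $e^{3n/200-n/32}=e^{-\Omega(n)}$, and $b$ blocks contain at least $Kn/(500\ln n)$ solutions.

If $K>n^2$, the first $n^2/2$ solutions belong to the first block. Each has fitness at least $n/2$ with probability at most $(7/8)^{n/2}$, and a union bound finishes the proof. □

Lemma 3 treats one position under weights that are fixed in advance. Its proof adapts the generating function argument behind Kolmogorov's estimate for critical branching processes [19]. From now on, let

$$T:=\lceil320K/\rho\rceil,\qquad\eta:=10^{-4}/K.$$

Note that $\rho T\le321K$ and $NT\le321K^2$.

**Lemma 3.** *Assume $\delta K\ln(22K)\le10^{-5}$. Let $u_{t,j}\ge0$ be fixed numbers with $\sum_{j=1}^Nu_{t,j}\le1+\eta$ for $t<T$, and $u_{t,j}=0$ for $t\ge T$. For independent uniform variables $U_{t,j}$, define $y_0=1/2$ and*

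$$y_{t+1}=(1-\rho)y_t+\rho\delta+\rho\sum_{j=1}^Nu_{t,j}\mathbf 1\{U_{t,j}<y_t\}. \tag{12}$$

*Then $\mathbf E[y_t]\le0.53$ for $t\le T$. Moreover, for every $s\ge1$, the event*

$$\mathcal A_s:=\{U_{t,j}\ge y_t\text{ for all }j\text{ and all }T\le t<T+s\}$$

*has probability at least $\frac15e^{-2N\delta s}$. For $\delta=0$, also $\mathbf P[\mathcal A_\infty]\ge1/5$.*

*Proof of Lemma 3.* We have $\mathbf E[y_{t+1}\mid y_t]\le(1+\rho\eta)y_t+\rho\delta$. Hence $(1+\rho\eta)^{-t}y_t+\rho\delta(T-t)$ is a nonnegative supermartingale for $t\le T$. Its initial value is at most $0.51$, and $(1+\rho\eta)^T\le1.033$. This gives $\mathbf E[y_t]\le0.53$. For the first time $\vartheta$ with $y_\vartheta>3/4$, it also gives

$$\mathbf P[\vartheta\le T]\le0.53/0.75<0.71. \tag{13}$$

For $0\le y\le3/4$ and $x\ge0$, concavity in $y$ yields

$$\ln(1-y+ye^{-x})\ge\frac{4y}3\ln\frac{1+3e^{-x}}4=-y\int_0^x\frac{4\,dr}{3+e^r}\ge-4y\ln\Big(1+\frac x4\Big).$$

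Put $a:=\rho/(32K)$, and let $1/11\le\lambda\le2K$. We use Jensen's inequality and then $\ln(1+r)\le r-r^2/4$ for $0\le r\le1$ to obtain

$$\sum_{j=1}^N4\ln\Big(1+\frac{\lambda\rho u_{t,j}}4\Big)\le4N\ln\Big(1+\frac{\lambda(1+\eta)}{4K}\Big)\le\lambda\rho(1+\eta)-2a\lambda^2\le\lambda\rho-a\lambda^2.$$

Given $y_t$, the indicators in (12) are independent. For $y_t\le3/4$, the last two displays therefore imply

$$\mathbf E[e^{-\lambda y_{t+1}}\mid y_t]\ge\exp\big(-\lambda\rho\delta-(\lambda-a\lambda^2)y_t\big). \tag{14}$$

For $0\le t\le T$, define

$$\lambda_t:=\Big(\frac1{2K}+a(T-t)\Big)^{-1}.$$

This sequence increases from $\lambda_0\in[1/11,1/10]$ to $\lambda_T=2K$. It satisfies $\lambda_t=\lambda_{t+1}/(1+a\lambda_{t+1})\ge\lambda_{t+1}-a\lambda_{t+1}^2$. By (14), the process

$$\exp\Big(-\lambda_ty_t+\rho\delta\sum_{r=1}^t\lambda_r\Big)$$

is a submartingale up to time $\min\{\vartheta,T\}$. Comparison with an integral gives

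$$\rho\delta\sum_{r=1}^T\lambda_r\le2\delta K+32\delta K\ln(1+\rho T/16)\le34\delta K\ln(22K)\le0.01.$$

Optional stopping and (13) now show that

$$\mathbf E[e^{-2Ky_T};\vartheta>T]\ge e^{-0.05-0.01}-0.71>1/5. \tag{15}$$

On $\{\vartheta>T\}$, we have $y_{T+r}\le3/4$ and $y_{T+r}\le(1-\rho)^ry_T+\delta$ for all $r\ge0$. By (3), the conditional probability of $\mathcal A_s$ is then

$$\prod_{r=0}^{s-1}(1-y_{T+r})^N\ge e^{-2Ky_T-2N\delta s}.$$

Taking expectations and using (15) proves the bound. For $\delta=0$, let $s\to\infty$. □

We apply Lemma 3 through the following **comparison**. Suppose that a position of Algorithm 1 has sampling probability at most $1/2$ at some time, which we count as time 0. Suppose also that $v_{t,j}\le u_{t,j}$ for $t<T$. Drive (12) with the uniform variables of that position.

By induction, the sampling probability is at most $y_t$ for all $t\le T$. Here we use that the lower margin adds at most $\rho\delta$ in one update. On $\mathcal A_s$ the induction continues beyond time $T$, and the position produces only zeros in iterations $T,\dots,T+s-1$, whatever weights are used there.

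*Proof of Theorem 3.* By the symmetry noted in Section II, Lemma 2 applies to LeadingOnes itself. For $K\ge10^{-6}n/\ln n$, it gives the assertion directly.

Assume $K<10^{-6}n/\ln n$. Then the condition on $\delta$ in Lemma 3 holds. Since $NT\le321K^2$, Lemma 2 shows that with probability $1-e^{-\Omega(n)}$ all solutions of the first $T$ iterations have fitness below $n/2$.

Let $t_i$ be the first iteration that samples a solution of fitness at least $i-1$, so that $t_{n+1}=\tau$. Let $\mathcal F_i$ be the $\sigma$-field generated by the seed and by all $U_{t,j,k}$ with $k\le i$.

Both $t_i$ and the weights used before iteration $t_i$ are $\mathcal F_{i-1}$-measurable. This follows by induction on $t\le t_i$. The first $i-1$ bits of the solutions in iteration $t$ decide whether $t=t_i$. If not, they determine all fitness values of that iteration. As the rule is fitness-based, this determines the weights and the first $i-1$ entries of the next model.

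Condition on $\mathcal F_{i-1}$, and suppose $T\le t_i<\infty$. Before iteration $t_i$, position $i$ is then updated with fixed weights, and its uniform variables are still independent and uniform. By symmetry, $p_{t_i-T,i}\le1/2$ with probability at least $1/2$.

Apply Lemma 3 and the comparison from time $t_i-T$, with $s:=\lceil n/N\rceil$. Since $N\le K\le n$, we have $N\delta s\le2$. With conditional probability at least $\kappa:=e^{-4}/10$, position $i$ therefore produces only zeros in iterations $t_i,\dots,t_i+s-1$. In that case $t_{i+1}\ge t_i+s$.

Let $\chi_i$ be the indicator of the event

$$\{t_i<T\}\cup\{t_i=\infty\}\cup\{t_{i+1}\ge t_i+s\}.$$

It is $\mathcal F_i$-measurable, and $\mathbf E[\chi_i\mid\mathcal F_{i-1}]\ge\kappa$. The sum of the $\chi_i$ over $\lceil n/2\rceil<i\le n$ thus stochastically dominates $\mathrm{Bin}(\lfloor n/2\rfloor,\kappa)$. By the Chernoff bound, it is at least $\kappa n/4$ with probability $1-e^{-\Omega(n)}$.

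We have already seen that $t_i\ge T$ for all these $i$ with probability $1-e^{-\Omega(n)}$. When both events occur, $\tau\ge\kappa ns/4$, and hence $R\ge N\tau\ge\kappa n^2/4$. ■

### The proof of Theorem 4

An arbitrary rule can react to every position, so its weights cannot be treated as fixed. For small $K$, however, there are so few essentially different weight sequences that a union bound covers all of them.

*Proof of Theorem 4 a).* After exchanging 0 and 1 in some positions, we may assume $x^*=(1,\dots,1)$.

Round each weight of the first $T$ iterations up to a multiple of $\eta/N$. The rounded weights of one iteration sum to at most $1+\eta$. Each can take at most $N/\eta+2\le10^5K^2$ values. As $K\le\frac1{400}\sqrt{n/\ln n}$, the number of possible rounded arrays $u=(u_{t,j})$ is at most

$$(10^5K^2)^{321K^2}\le e^{0.003n}.$$

Fix one such array. Run (12) with $\delta=0$ at every position $i$, using the variables $U_{t,j,i}$. The resulting $n$ processes $(y_{t,i})_{t\ge0}$ are independent. Call $u$ *favorable* if at least one of the following holds:

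1) For some $t<T$ and some $j$, we have $U_{t,j,i}<y_{t,i}$ for all $i$.

2) The event $\mathcal A_\infty$ fails at every position.

By Lemma 3, $u$ is favorable with probability at most $NT\cdot0.53^n+(4/5)^n$.

Now suppose that the algorithm samples $x^*$, and apply the comparison to its own rounded array. If $x^*$ is sampled before iteration $T$, then 1) holds. Otherwise 2) holds. So some array is favorable. Since $NT\le n$, the union bound gives

$$\mathbf P[x^*\text{ is ever sampled}]\le e^{0.003n}\big(n\cdot0.53^n+(4/5)^n\big)\le e^{-n/5}$$

for large $n$. ■

*Proof of Theorem 4 b).* If $K\le\frac1{400}\sqrt{n/\ln n}$, apply a) to each $z$. It shows that $R=\infty$ with probability at least $1-e^{-n/5}$. Otherwise, Lemma 2 gives

$$R\ge\min\Big\{\frac{n^{3/2}}{200000\,\ln^{3/2}n},\ \frac{n^2}2\Big\}$$

with probability $1-e^{-\Omega(n)}$. The assertion for CE-LR follows from the symmetry noted in Section II. ■
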